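# Optimal Pricing for a Multinomial Logit Choice Model with Local Network Effects and a Dominant Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who offers several products to customer segments linked by an arbitrary influence network, and who may charge each segment its own prices. Choices follow a multinomial logit (MNL) model in which a product's utility rises linearly with its sales in neighboring segments. Price sensitivity varies by segment but not by product, and the seller selects the equilibrium when there are several. The network effects may be arbitrarily strong, so revenue need not be concave.

Call a product *dominant* if no other product has a higher intrinsic utility in any segment or a stronger network effect on any link. If there is a dominant product, then some optimal solution makes it the cheapest and best-selling product in every segment and boosts no other product. Our main result is that the problem then has a hidden convex structure. For nonnegative intrinsic utilities, this yields a fully polynomial-time approximation scheme for any number of products and segments. The same results hold for dynamic pricing with a dominant product and customers who respond to past sales. Without a dominant product, no polynomial-time approximation scheme exists unless P = NP, even for four products of which only two are undominated.

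**Keywords:** Pricing, Choice Models, Social Networks, Convex Relaxations, Approximation Schemes

## 1 Introduction

The value of a messaging service or a multi-player game depends on who else uses it. A student cares about what classmates have adopted, and a firm about what its suppliers have adopted. A seller with several such products must therefore decide both which products to push and where to push them. A discount in one community raises demand for the discounted product in the next, and it draws customers away from the seller's other products in both.

Du, Cooper and Wang (2016) analyzed this tradeoff for a single well-mixed market with MNL demand. Strong network effects make revenue nonconcave, and yet they found that at most one product is ever "boosted" into the region where its revenue is convex. They used this to reduce the problem to a search in two dimensions. On a social network such a search would have at least one dimension per segment. The same obstacle arises in the problem with myopic customers and changing prices that they left open, where each period adds dimensions.

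We ask three questions. (1) Does the principle of boosting one product hold on an arbitrary network? (2) Can nearly optimal prices be computed efficiently when network effects are strong? (3) What feature of a product line makes the problem hard?

We first consider product lines with a dominant product. The network is unrestricted. The remaining products may each have a network of their own, and segments may rank them in any order. We show that some optimal solution boosts no product other than the dominant one. Improving the dominant product in one segment weakly raises its sales, and weakly lowers those of every other product, throughout the network. Our main result is a fully polynomial-time approximation scheme (FPTAS) for this nonconcave problem when intrinsic utilities are nonnegative. To our knowledge, none was known for several products on general networks with strong effects, even for identical products.

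Next we treat two special cases. For homogeneous products on a connected network, all segments switch from equal to unequal sales at one common threshold. For myopic customers, treating periods as segments gives the same structure and approximation scheme for dynamic pricing with a dominant product. Finally, we show that two undominated products already make approximation NP-hard.

The analysis needs a different technique from the single-market case. There, an orthogonal change of variables makes revenue supermodular, but that device relies on one ordering of the products and one network term common to them all. We instead let each segment choose a *probability distribution* over sales vectors. We then allow each product, on each link, to correlate the two endpoints in whichever way it likes best. The resulting problem is convex, and its discretization is a linear program of polynomial size. The chosen correlations need not be consistent with one another. Nevertheless, we prove that the relaxation has no gap once the dominated products are held below suitable ceilings. A second argument shows how to compute such ceilings at arbitrarily small cost in revenue.

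Two streams of research are related to this work. The first concerns multi-product logit pricing. Without network effects, revenue is concave in sales (Dong et al. 2009, Li and Huh 2011). Following Du et al. (2016), Du et al. (2018) consider worst-case equilibria for one product, and Nosrat et al. (2021) consider one product sold to several segments. Li (2020) studies dynamic prices under diffusion-choice models. The closest models to ours are those of Gopalakrishnan et al. (2023), whose customers are distinguished by network degree, and Xie and Wang (2025), whose customers respond to their neighbors' purchase probabilities. Our demand model is of the latter kind, and we claim no novelty for it.

The second stream concerns optimization on networks. Candogan et al. (2012) and Bloch and Quérou (2013) relate the prices of a single good to network position. Cohen and Harsha (2020) optimize price incentives for a single indivisible good. Bracale and Michailidis (2026) allow nonlinear utilities under conditions that make the equilibrium unique. With one product, our objective is supermodular and can be handled by discretization and minimum cuts, as Koehler (2019) does for the mean-field Ising model using Schlesinger and Flach (2006). With three or more alternatives, related labeling problems are NP-hard (see Kleinberg and Tardos 2002). We borrow the passage to distributions and monotone couplings from Bach (2019), where exactness follows from supermodularity. Our relaxation is a product-by-product weakening of the standard local relaxation for graphical models (Wainwright and Jordan 2008). The new step is to prove it exact without a supermodular objective.

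Section 2 presents the model and Section 3 the main results. Section 4 covers the special cases, Section 5 gives the hardness result, and Section 6 concludes. All proofs are in the appendices.

## 2 The General Model

There are $n\ge2$ products and $m$ segments. Index $0$ denotes no purchase. Segment $u$ has size $M_u>0$, price sensitivity $\gamma_u>0$, and intrinsic utility $y_{ui}$ for product $i$. The coefficient $\alpha^i_{uv}\ge0$ measures how sales of product $i$ in segment $v$ affect its utility in segment $u$. Influence may be asymmetric, and $u=v$ is allowed.

Given prices $p_{ui}$, the fractions $q_{ui}$ of segment $u$ that buy product $i$ satisfy

$$q_{ui}=\frac{\exp\big(y_{ui}-\gamma_up_{ui}+\sum_v\alpha^i_{uv}q_{vi}\big)}{1+\sum_{j=1}^n\exp\big(y_{uj}-\gamma_up_{uj}+\sum_v\alpha^j_{uv}q_{vj}\big)}.\tag{1}$$

Let $q_{u0}=1-\sum_{i\ge1}q_{ui}$. Any positive $\mathbf q$ solves (1) for exactly one set of prices,

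$$p_{ui}(\mathbf q)=\frac1{\gamma_u}\Big(y_{ui}+\sum_v\alpha^i_{uv}q_{vi}-\log q_{ui}+\log q_{u0}\Big).\tag{2}$$

Following Du et al. (2016), we take $\mathbf q$ as the decision variable. Thus the seller selects the equilibrium if (1) has several. Prices are unrestricted in sign, and $q_{ui}=0$ means that product $i$ is withheld from segment $u$.

Define

$$c_u=M_u/\gamma_u,\qquad G^i_{uv}=\alpha^i_{uv}+(c_v/c_u)\,\alpha^i_{vu},$$

so that $c_uG^i_{uv}$ is symmetric in $u$ and $v$. For an array $\mathbf x=(x_{ui})$, write $x_i\in\mathbb R^m$ for its $i$th column. Let $\mathbf{Gx}$ be the array with columns $G^ix_i$, $i\ge1$. Inequalities and scalar functions apply to vectors entrywise.

Total revenue is $\pi(\mathbf q)=\sum_{i=0}^n\pi_i(q_i)$, where

$$\pi_0(x)=\sum_uc_u(1-x_u)\log x_u,\qquad \pi_i(x)=\sum_uc_ux_u\Big(y_{ui}+\tfrac12(G^ix)_u-\log x_u\Big)\quad(i\ge1).\tag{3}$$

The seller's problem is

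$$\pi^*=\max\Big\{\pi(\mathbf q):\ \mathbf q\ge0,\ \sum_{i=0}^nq_{ui}=1\text{ for all }u\Big\}.\tag{P0}$$

The maximum is attained, by upper semicontinuity. Every maximizer is positive, because $\pi_0$ tends to $-\infty$ at zero and $-x\log x$ has infinite slope there.

Let $\theta(x)=\log x-1/x$, a strictly increasing function. The first-order conditions are

$$\log q_i=y_i+G^iq_i+\theta(q_0),\qquad i=1,\dots,n.\tag{4}$$

We call a positive feasible solution of (4) *stationary*. Its prices are

$$p_{ui}=\frac1{\gamma_uq_{u0}}-\frac1{M_u}\sum_vc_v\alpha^i_{vu}q_{vi}.\tag{5}$$

For $a\in\mathbb R^n$, let $Q(a)$ be the unique positive vector $x$ with $\sum_jx_j<1$ and $\log x_i=a_i+\theta(1-\sum_jx_j)$. This is the optimal sales vector of the classical MNL problem with intrinsic utilities $a$. Applying $Q$ segment by segment, we can write (4) as $\mathbf q=Q(\mathbf y+\mathbf{Gq})$.

We say that product $i$ is *boosted* at $\mathbf q$ if $\rho(\operatorname{diag}(q_i)G^i)>1$, where $\rho$ is the spectral radius. Equivalently, the Hessian of $\pi_i$ at $q_i$ has a positive eigenvalue. For $m=1$ this reads $q_i>1/(2\alpha^i)$, which is the "high value" of Du et al. (2016).

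## 3 The Dominant-Product Case

Product $i$ *dominates* product $j$ if $y_{ui}\ge y_{uj}$ and $\alpha^i_{uv}\ge\alpha^j_{uv}$ for all $u,v$. Product 1 is *dominant* if it dominates all the others. It is *strictly dominant* if, in addition, $y_{u1}>y_{uj}$ for all $u$ and all $j\ge2$.

For example, a dominant product exists whenever the products share one network and $y_{ui}$ is the sum of a segment term and a product term. The homogeneous case and the case of heterogeneous network sensitivities in Du et al. (2016) are examples with $m=1$.

Since (P0) may have several optimal solutions, we need a rule for choosing one. For $s>0$, let $\mathbf q(s)$ be any optimal solution after every $y_{u1}$ is raised by $s$.

**Theorem 3.1.** *Suppose product 1 is dominant. Then $\mathbf q^*=\lim_{s\downarrow0}\mathbf q(s)$ exists, does not depend on the choice of $\mathbf q(s)$, and is optimal for (P0). Let $\mathbf p^*=\mathbf p(\mathbf q^*)$.*

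*(a) If product $i$ dominates product $j\ge2$, then $q^*_{ui}\ge q^*_{uj}$ and $p^*_{ui}\le p^*_{uj}$ in every segment $u$.*

*(b) No product $j\ge2$ is boosted at $\mathbf q^*$.*

*(c) If any of the parameters $y_{v1}$ and $\alpha^1_{vv'}$ are increased, then in every segment $u$, both $q^*_{u1}$ and total sales weakly increase, while $q^*_{uj}$ weakly decreases for each $j\ge2$.*

Part (c) is stronger than it may appear. When product 1 takes customers from product 2 in one segment, product 2 becomes less attractive in neighboring segments, and this helps product 3. The theorem says that such indirect gains never outweigh the accompanying advance of product 1, even when the optimal solution jumps.

For our main result, we measure the scale of the problem by

$$\sigma_u=1+|y_{u1}|+\sum_vG^1_{uv},\qquad \Gamma=\sum_uc_u\sigma_u.$$

**Theorem 3.2.** *Suppose product 1 is dominant and the data are rational. For any $\epsilon\in(0,1)$, a feasible $\mathbf q$ with $\pi(\mathbf q)\ge\pi^*-\epsilon\Gamma$ can be computed in deterministic time polynomial in the input length and $1/\epsilon$. If $y_{u1}\ge0$ for all $u$, then $\pi^*\ge\Gamma/32$, so (P0) admits an FPTAS.*

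Both $m$ and $n$ are part of the input. The strength of the network effects enters the running time only through the number of bits needed to write it down.

We now describe the main steps of the proof. Call positive vectors $b_2,\dots,b_n\in\mathbb R^m$ *subcritical ceilings* if $\rho(\operatorname{diag}(b_j)G^j)<1$ for each $j\ge2$. Let (P1) be problem (P0) with the added constraints $q_j\le b_j$ for $j\ge2$. Product 1 has no ceiling, so (P1) is still nonconcave in general.

To relax (P1), let each segment $u$ choose a finitely supported distribution for a random sales vector $X_u$ with values in

$$\Big\{x\in\mathbb R_+^{n+1}:\ \sum_{i=0}^nx_i=1,\ x_0>0,\ x_j\le b_{uj}\text{ for }j\ge2\Big\}.$$

Let $r_u(x)=\sum_{i\ge1}x_i(y_{ui}-\log x_i)+(1-x_0)\log x_0$. For real random variables $Y$ and $Y'$, let $C(Y,Y')$ be the largest value of $E[YY']$ over all joint distributions with their marginals. The relaxation is

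$$\max\ \sum_uc_u\,E[r_u(X_u)]+\frac12\sum_{i=1}^n\sum_{u,v}c_uG^i_{uv}\,C(X_{ui},X_{vi}).\tag{P2}$$

If the joint distributions are included among the variables, then the objective and constraints are all linear. Point masses recover (P1).

**Theorem 3.3.** *Suppose product 1 is dominant. For any subcritical ceilings, (P1) and (P2) have the same optimal value. If product 1 is strictly dominant, the ceilings can be chosen so that this value is $\pi^*$.*

To see why, list the outcomes of each random variable as a sequence of scenarios, with product 1 in increasing order and all other alternatives in decreasing order. This attains every $C(X_{ui},X_{vi})$ at once. The difficulty is that sales within a scenario no longer add up to one. Only a family of inequalities on partial sums survives.

We optimize subject to those inequalities alone. At an optimum, each dominated product sells less than product 1 and so reacts less to its neighbors. A maximum principle then shows that, from one scenario to the next, the other alternatives cannot lose more than product 1 gains. This forces every scenario to add up to one after all.

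It remains to find ceilings. Algorithm 1 obtains them by iterating (4) from zero sales. Its input is a grid size $h$, where $1/h$ is an integer and is at least $2n+3$.

---
**Algorithm 1** (estimating $\pi^*$)

1. Obtain $\tilde{\mathbf y}$ from $\mathbf y$ by adding $3h\sigma_u$ to each $y_{u1}$.
2. Starting from $\mathbf z^0=0\in\mathbb R^{m\times n}$, compute $\mathbf z^k=Q(\tilde{\mathbf y}+\mathbf{Gz}^{k-1})$. Stop at a $k\ge1$ with $\|\mathbf z^k-\mathbf z^{k-1}\|_\infty\le h$. Set $b_j=z_j^k$ for $j\ge2$.
3. Set $\hat y_{u1}=\tilde y_{u1}+2nh\sigma_u$, and set $\hat y_{uj}=y_{uj}-h\sigma_u$ for $j\ge2$.
4. Return the value of (P2) with utilities $\hat{\mathbf y}$ and ceilings $b_j$, where the entries of each $X_u$ are restricted to multiples of $h$.
---

The iteration in Step 2 can stop far from a global optimum. Even so, it bounds the optimal sales of the dominated products.

**Proposition 3.4.** *If product 1 is dominant, then the ceilings in Algorithm 1 are subcritical, and every optimal solution of (P0) with utilities $\hat{\mathbf y}$ obeys them.*

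Optimal sales, weighted by the $c_u$, form a subgradient of $\pi^*$ as a function of $\mathbf y$. Algorithm 2 uses this to recover sales from revenue estimates. It looks for nearby utilities at which that function has no sharp kink.

---
**Algorithm 2** (computing sales and prices)

1. For $\mathbf x\in\{0,h,\dots,1\}^{m\times n}$, let $y_{ui}(\mathbf x)=y_{ui}+h\sigma_u(x_{ui}+\mathbb 1\{i=1\})$ and
$$\Phi(\mathbf x)=\pi^*(\mathbf y(\mathbf x))-\frac h2\sum_{u,i}c_u\sigma_ux_{ui}^2.$$
Let $\xi=h^3\Gamma/m$. Whenever $\Phi$ is needed, estimate it to within $\xi/6$ by running Algorithm 1 on a finer grid.
2. Start from $\mathbf x=0$. While changing one entry by $\pm h$ within the grid raises the estimate by more than $2\xi/3$, make that change.
3. Let $\kappa_u=h/2+h\Gamma/(mc_u\sigma_u)$. Return $\hat q_{ui}=\max\{0,x_{ui}-\kappa_u\}$ and the prices (2).
---

## 4 Two Special Cases

### 4.1 Homogeneous Products

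Suppose $y_{ui}=y_u$ and $\alpha^i_{uv}=\alpha A_{uv}$ for all $i$. Here $\alpha\ge0$, and $A\ne0$ is a nonnegative matrix whose underlying undirected graph is connected. The threshold that Du et al. (2016) found for one market then holds for the network as a whole.

**Proposition 4.1.** *In this setting, $q^*_{u2}=\dots=q^*_{un}$ and $p^*_{u2}=\dots=p^*_{un}$ for every $u$. In each segment, total sales, $q^*_{u1}$ and $q^*_{u1}-q^*_{u2}$ are nondecreasing in $\alpha$. There is an $\hat\alpha\in(0,\infty)$ such that:*

*(a) if $\alpha<\hat\alpha$, then within each segment all products have equal sales and equal prices;*

*(b) if $\alpha>\hat\alpha$, then $q^*_{u1}>q^*_{u2}$ for every $u$, and $p^*_{u1}<p^*_{u2}$ whenever $A_{vu}>0$ for some $v$.*

Thus a seller of identical products gains nothing by promoting different products in different communities.

### 4.2 Myopic Customers and Dynamic Prices

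Suppose sales take place over $T$ periods, with a given volume of customers in each segment and period. The network term for product $i$ in period $t$ is a nonnegative linear function of its sales in earlier periods. This includes customers who look at the previous period, as in Section 5.1 of Du et al. (2016). It also includes customers who look at cumulative sales, as in their concluding remarks. An installed base can be included in the intrinsic utilities. The seller may change prices each period and maximizes discounted revenue.

Treat each pair of a segment and a period as a segment, and multiply its size by the discount factor for that period. The problem is then exactly (P0), and the next result follows.

**Corollary 4.2.** *If one product is dominant across all segments and periods, then Theorems 3.1 and 3.2 hold for this dynamic problem, with running time polynomial in $T$ as well. In particular, some optimal plan makes that product the cheapest and best-selling one in every segment and period.*

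No equilibrium selection is involved here, because each price path generates exactly one sales path.

## 5 The Case Without a Dominant Product

One might hope that the problem stays tractable when only a few products are undominated. It does not.

**Theorem 5.1.** *There is an $\epsilon_0>0$ such that approximating $\pi^*$ within a factor $1+\epsilon_0$ is NP-hard. This holds even if $n=4$, product 1 dominates products 3 and 4, all products share one acyclic network of maximum degree three, and all parameters come from a fixed finite set of nonnegative rationals.*

A rival to product 1 reverses the indirect effects discussed after Theorem 3.1. Where product 2 retreats, products 1 and 3 advance together, and further along the network the gain of product 3 can hurt product 1. We build a path of seven segments that rewards the seller for promoting different products at its two ends, although every network effect on it is positive. Such paths encode maximum cut.

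## 6 Concluding Remarks

With a dominant product, the principle of boosting a single product extends to every network, and the pricing problem can be solved to any accuracy in polynomial time however strong the network effects are. With two undominated products, approximation is NP-hard in general.

Several limitations remain. The algorithm establishes tractability, but its running time is a polynomial of high degree and we have not tested it numerically. We do not treat product-specific price sensitivities, or prices that must be common to all segments. On networks with cycles we rely on the seller's choice of equilibrium. Finally, our reduction uses four products, so it does not settle the case of three products of which two are undominated.

## Appendix A. Preliminary Results

We use two cones of $m\times n$ arrays, ignoring column $0$ when it is present:

$$K=\Big\{\mathbf d:\ d_j\le0\ (j\ge2),\ \sum_{i=1}^nd_i\ge0\Big\},\qquad K^*=\{\mathbf d:\ d_1\ge0,\ d_1\ge d_j\ (j\ge2)\}.$$

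Note that $K\subset K^*$. If product 1 is dominant, then $\mathbf G$ maps $K^*$ into itself, since $G^1d_1\ge G^jd_1\ge G^jd_j$.

We also use three standard facts.

- A nonnegative matrix $H$ has $\rho(H)<1$ if and only if $g>Hg$ in every entry for some $g\ge0$.
- The logarithmic mean $\Lambda(a,b)=\int_0^1a^tb^{1-t}dt$ increases in both arguments and satisfies $a-b=\Lambda(a,b)(\log a-\log b)$.
- If $f$ is supermodular and $f'-f$ is strictly increasing, then (see Topkis 1998)
$$f(x\wedge x')+f'(x\vee x')\ge f(x)+f'(x'),\quad\text{with equality only if }x\le x'.\tag{6}$$

Each $\pi_i$ in (3) is supermodular, being a separable function plus nonnegative multiples of terms $x_ux_v$.

**Lemma A.1.** *Let $H$ be a nonnegative matrix, let $g\ge0$, and let $W\in\mathbb R^m$. Suppose that $W_u\le(HW)_u$ and $g_u>(Hg)_u$ whenever $W_u>0$. Then $W\le0$.*

*Proof.* Otherwise let $\beta>0$ be the maximum of $W_u/g_u$ over $\{u:W_u>0\}$. Then $W\le\beta g$. At a maximizing $u$ we get $W_u\le\beta(Hg)_u<\beta g_u=W_u$, a contradiction. ∎

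**Lemma A.2.** *Let $G\ge0$ and $b>0$ satisfy $\rho(\operatorname{diag}(b)G)<1$, and let $f\in\mathbb R^m$. If positive vectors satisfy $x\le\min\{b,e^{f+Gx}\}$ and $x'\ge\min\{b,e^{f+Gx'}\}$, then $x\le x'$.*

*Proof.* Let $W=x-x'$. If $W_u>0$, then $x'_u<b_u$, so $0<\log(x_u/x'_u)\le(GW)_u$. Hence $W_u\le x_u\log(x_u/x'_u)\le b_u(GW)_u$. Apply Lemma A.1. ∎

**Lemma A.3.** *Suppose product 1 is strictly dominant. Every optimal solution of (P0) lies in $K^*$. For any stationary $\mathbf q\in K^*$, the vectors $q_2,\dots,q_n$ are subcritical ceilings.*

*Proof.* For $j\ge2$, the function $\pi_1-\pi_j$ is strictly increasing. Replacing $(q_1,q_j)$ by $(q_1\vee q_j,\,q_1\wedge q_j)$ preserves feasibility. By (6), it raises revenue unless $q_j\le q_1$.

For the second claim, let $g=q_1-q_j\ge0$. By (4),

$$g/q_j\ge\log(q_1/q_j)>G^1q_1-G^jq_j\ge G^jg.\qquad∎$$

**Lemma A.4.** *Suppose product 1 is dominant. Let $\mathbf z^0=0$ and $\mathbf z^{k+1}=Q(\mathbf y+\mathbf{Gz}^k)$. Then $\mathbf z^{k+1}-\mathbf z^k\in K^*$ for all $k$. If $\mathbf q\in K^*$ is stationary for utilities $\mathbf y+\mathbf e$ with $\mathbf e\in K^*$, then $\mathbf q-\mathbf z^k\in K^*$ for all $k$.*

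*Proof.* With $x=Q(a)$ and $x_0=1-\sum_{i\ge1}x_i$, the Jacobian of $Q$ at $a$ is

$$J(x)=\big(\operatorname{diag}(1/x)+\theta'(x_0)\mathbf 1\mathbf 1^T\big)^{-1}=\operatorname{diag}(x)-\frac{xx^T}{1/\theta'(x_0)+\sum_{i\ge1}x_i}.\tag{7}$$

Suppose $a_1=\max_ia_i$, so that $x_1=\max_{i\ge1}x_i$. Let $d$ satisfy $d_1\ge0$ and $d_1\ge d_j$. Then $(Jd)_i=x_i(d_i-\mu)$ for some $\mu\le d_1$. Thus $(Jd)_1\ge0$ and $(Jd)_j\le x_j(d_1-\mu)\le(Jd)_1$.

Integrating along a line segment gives

$$Q(\mathbf y+\mathbf{Gz}+\mathbf d)-Q(\mathbf y+\mathbf{Gz})\in K^*\qquad\text{for all }\mathbf z,\mathbf d\in K^*.$$

Since $\mathbf z^1=Q(\mathbf y)\in K^*$, both claims follow by induction. ∎

The next lemma upgrades an ordering in $K^*$ to an ordering in $K$. It is the source of the ceilings.

**Lemma A.5.** *Suppose $G^1\ge G^j$ for all $j$. Let $\mathbf z,\mathbf q\in K^*$ be stationary for utilities $\mathbf y$ and $\mathbf y+\mathbf e$ respectively, where $\mathbf e\in K$ and $e_{u1}>0$ for all $u$. If $\mathbf q-\mathbf z\in K^*$, then $\mathbf q-\mathbf z\in K$.*

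*Proof.* Write $G=G^1$ and $\delta_i=q_i-z_i$ for $i=0,\dots,n$. Let $\tau=\theta(q_0)-\theta(z_0)$, which has the same signs as $\delta_0$. Let $\Lambda_{ui}=\Lambda(q_{ui},z_{ui})$ and $\bar\Lambda_u=\max_{j\ge2}\Lambda_{uj}$. Then $\bar\Lambda_u\le\Lambda_{u1}$. By (4), for $i\ge1$,

$$\delta_{ui}=\Lambda_{ui}a_{ui},\qquad\text{where } a_i=e_i+G^i\delta_i+\tau.$$

Using positive and negative parts, define

$$W=\delta_0^++\sum_{j\ge2}\delta_j^+,\qquad N=\sum_{j\ge2}\delta_j^-,\qquad g=\delta_1-\max_{j\ge2}\delta_j^+\ge0.$$

Since $\sum_{i=0}^n\delta_i=0$, we have $N-\delta_1\le W$, with equality wherever $\tau>0$. We must show that $W=0$. We check the hypotheses of Lemma A.1 with $H=\operatorname{diag}(\bar\Lambda)G$.

If $\tau_u\le0$, then $\delta_{u0}^+=0$ and $\delta_{uj}^+\le\bar\Lambda_u(G\delta_j^+)_u$ for $j\ge2$. Hence $W_u\le(HW)_u$. If $\tau_u>0$, then

$$\delta_{uj}^-\le\bar\Lambda_u(-e_j+G\delta_j^-)_u\quad(j\ge2),\qquad \delta_{u1}\ge\bar\Lambda_u(e_1+G\delta_1)_u.\tag{8}$$

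Since $\sum_ie_{ui}\ge0$, this gives $W_u=N_u-\delta_{u1}\le(H(N-\delta_1))_u\le(HW)_u$.

Now suppose $W_u>0$. If $\delta_{uj}\le0$ for all $j\ge2$, then $\tau_u>0$, and (8) gives $g_u=\delta_{u1}>(Hg)_u$. Otherwise let $j\ge2$ maximize $\delta_{uj}$. Then $a_{uj}>0$ and

$$a_{u1}-a_{uj}\ge e_{u1}+\big(G(\delta_1-\delta_j^+)\big)_u>(Gg)_u.$$

Therefore $g_u=\Lambda_{u1}a_{u1}-\Lambda_{uj}a_{uj}\ge\bar\Lambda_u(a_{u1}-a_{uj})>(Hg)_u$. ∎

**Lemma A.6.** *Suppose product 1 is strictly dominant. There are subcritical ceilings that every optimal solution obeys, both in this instance and in every instance obtained by raising parameters $y_{u1}$ and $\alpha^1_{uv}$.*

*Proof.* Lower every $y_{u1}$ slightly, keeping dominance strict, and call the result $\mathbf y^\circ$. In the iteration of Lemma A.4 for $\mathbf y^\circ$, the vectors $z_1^k$ and $z_1^k-z_j^k$ are nondecreasing and bounded. So the iterates converge to some $\mathbf z\in K^*$ that is stationary for $\mathbf y^\circ$. By Lemma A.3, $z_2,\dots,z_n$ are subcritical.

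Let $\mathbf q$ be optimal when product 1 has data $y_1'\ge y_1$ and $G'\ge G^1$. Then $\mathbf q\in K^*$ by Lemma A.3. With the original networks, $\mathbf q$ is stationary for $\mathbf y^\circ+\mathbf e$, where

$$e_1=y_1'-y_1^\circ+(G'-G^1)q_1>0,\qquad e_j=0\quad(j\ge2).$$

Lemma A.4 gives $\mathbf q-\mathbf z\in K^*$. Lemma A.5 then gives $q_j\le z_j$ for $j\ge2$. ∎

## Appendix B. Proofs for Section 3

### B.1 The scenario problem

Fix subcritical ceilings $b_j$ and positive weights $w_1,\dots,w_L$ that sum to one. In scenario $\ell$, product 1 has data $y_1^\ell$ and $G^{1,\ell}$, with $c_uG^{1,\ell}_{uv}$ symmetric. The other products have the same data in every scenario. Let $\pi^\ell$ be the resulting revenue function. By (3), it is defined on all nonnegative $m\times(n+1)$ arrays.

For such arrays $\mathbf x^1,\dots,\mathbf x^L$, put

$$S^\ell=\sum_{i=0}^nx_i^\ell,\qquad E^k=\sum_{\ell\le k}w_\ell(S^\ell-\mathbf 1).$$

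Consider the problem

$$\begin{aligned}\max\quad&\sum_\ell w_\ell\,\pi^\ell(\mathbf x^\ell)\\ \text{s.t.}\quad&x_1^1\le x_1^2\le\dots\le x_1^L,\\&\mathbf x^\ell\ge0,\quad x_j^\ell\le b_j\quad(j\ge2),\\&E^k\ge0\quad(k<L),\qquad E^L=0.\end{aligned}\tag{P3}$$

**Lemma B.1.** *Suppose product 1 is dominant in scenario 1, every $y_{u1}^\ell$ is strictly increasing in $\ell$, and $G^{1,\ell}$ is nondecreasing in $\ell$. Then (P3) has a maximizer, and every maximizer has $S^\ell=\mathbf 1$ for all $\ell$.*

*Proof.* The feasible set is a polytope that contains a positive point. As for (P0), a maximizer exists and every maximizer is positive. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at it.

Let $c_u\nu_u^k$ be the multiplier of the constraint on $E_u^k$, so that $\nu^k\ge0$ for $k<L$. Let $c_u\lambda_u^k\ge0$ be the multiplier of $x_{u1}^k\le x_{u1}^{k+1}$, and set $\lambda^0=\lambda^L=0$. With $t^\ell=\sum_{k\ge\ell}\nu^k-\mathbf 1$, the conditions are

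$$\theta(x_0^\ell)=t^\ell,\qquad x_j^\ell=\min\big\{b_j,\exp(y_j+G^jx_j^\ell+t^\ell)\big\}\quad(j\ge2),\tag{9}$$

$$\log x_1^\ell=y_1^\ell+G^{1,\ell}x_1^\ell+t^\ell+(\lambda^{\ell-1}-\lambda^\ell)/w_\ell.\tag{10}$$

For $k<L$ we have $t^k-t^{k+1}=\nu^k\ge0$. If $\nu_u^k>0$, then $E_u^k=0$, while $E_u^{k-1}\ge0$ and $E_u^{k+1}\ge0$. Hence

$$t_u^k>t_u^{k+1}\quad\Longrightarrow\quad S_u^k\le1\le S_u^{k+1}.\tag{11}$$

*Step 1: the other alternatives decrease.* Since $t^\ell$ is nonincreasing in $\ell$, so is $x_0^\ell$. By (9) and Lemma A.2, so is $x_j^\ell$ for each $j\ge2$.

*Step 2: $\lambda=0$.* Suppose that $\max_k\lambda_u^k>0$ for some $u$, and let $k$ attain the maximum. Then $x_{u1}^k=x_{u1}^{k+1}$. Subtracting (10) at $k$ from (10) at $k+1$ gives

$$t_u^k-t_u^{k+1}=\big(y_1^{k+1}-y_1^k+G^{1,k+1}x_1^{k+1}-G^{1,k}x_1^k\big)_u+\frac{\lambda_u^k-\lambda_u^{k+1}}{w_{k+1}}+\frac{\lambda_u^k-\lambda_u^{k-1}}{w_k}>0.$$

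So $x_{u0}^k>x_{u0}^{k+1}$. With Step 1, this gives $S_u^k>S_u^{k+1}$, which contradicts (11).

*Step 3: product 1 leads in every scenario.* By Step 2 and dominance, $x_1^\ell\ge\exp(y_j+G^jx_1^\ell+t^\ell)$. Lemma A.2 gives $x_j^\ell\le x_1^\ell$ for $j\ge2$.

*Step 4: $S^k\le S^{k+1}$.* Fix $k<L$. Put $G=G^{1,k}$ and

$$g=x_1^{k+1}-x_1^k\ge0,\qquad d_i=x_i^k-x_i^{k+1}\ge0\quad(i\ne1),$$

$$W=S^k-S^{k+1}=d_0+\sum_{j\ge2}d_j-g.$$

Let $\Lambda_u=\Lambda(x_{u1}^k,x_{u1}^{k+1})$ and $H=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m)G$.

Suppose $W_u>0$. By (11), $t_u^k=t_u^{k+1}$, and hence $d_{u0}=0$. By (10),

$$g_u\ge\Lambda_u\big(y_1^{k+1}-y_1^k+Gg\big)_u>(Hg)_u.$$

For $j\ge2$, (9) gives $0\le\log x_{uj}^k-\log x_{uj}^{k+1}\le(G^jd_j)_u$. Step 3 gives $\Lambda(x_{uj}^k,x_{uj}^{k+1})\le\Lambda_u$. Hence $d_{uj}\le(Hd_j)_u$. Summing, and using $d_0\ge0$, we obtain

$$W_u\le\Big(H\Big(\sum_{j\ge2}d_j-g\Big)\Big)_u\le(HW)_u.$$

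Lemma A.1 yields $W\le0$.

Finally, $E^1\ge0$ gives $\mathbf 1\le S^1\le\dots\le S^L$. The constraint $E^L=0$ forces equality throughout. ∎

### B.2 Proof of Theorem 3.3

Point masses show that the value of (P2) is at least that of (P1).

Conversely, take a feasible solution of (P2). Let $x_{ui}(\omega)$, $\omega\in(0,1)$, be the monotone step function with the distribution of $X_{ui}$. Take it nondecreasing for $i=1$ and nonincreasing for $i\ne1$. By the rearrangement inequality,

$$C(X_{ui},X_{vi})=\int_0^1x_{ui}(\omega)\,x_{vi}(\omega)\,d\omega.$$

Split $(0,1)$ into consecutive intervals of lengths $w_1,\dots,w_L$ on which all these functions are constant, with values $\mathbf x^1,\dots,\mathbf x^L$. Since $r_u$ is separable, the objective of (P2) equals $\sum_\ell w_\ell\pi(\mathbf x^\ell)$.

We claim that these arrays are feasible for (P3). Fix $u$ and $\beta\in(0,1]$. On an atomless probability space, let $B$ be an event of probability $\beta$ on which $X_{u1}$ takes its lowest values. Then $E[X_{ui}\mathbb 1_B]\le\int_0^\beta x_{ui}\,d\omega$ for every $i$. Indeed, equality holds for $i=1$, and for $i\ne1$ the integral collects the highest values of $X_{ui}$. Summing over $i$ gives

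$$\beta\le\int_0^\beta\sum_{i=0}^nx_{ui}(\omega)\,d\omega,$$

with equality at $\beta=1$. These are the constraints on $E^k$, and the other constraints are immediate.

Now take $y_1^\ell=y_1+\ell\eta\mathbf 1$ with $\eta>0$, and $G^{1,\ell}=G^1$. This can only raise the objective. By Lemma B.1, every scenario of a maximizer of (P3) is feasible for (P1). So the objective of our solution of (P2) exceeds the value of (P1) by at most $L\eta\sum_uc_u$. Letting $\eta\downarrow0$ proves the first statement. The second follows from Lemma A.6. ∎

### B.3 Proof of Theorem 3.1

We first prove a strict version of part (c). Let $\mathbf q$ be optimal for an instance in which product 1 is strictly dominant. Let $\mathbf q'$ be optimal after every $y_{u1}$ is strictly raised and $\alpha^1$ is weakly raised. We claim that

$$\mathbf q'-\mathbf q\in K.\tag{12}$$

Use the two instances as scenarios 1 and 2 of (P3), with equal weights and the ceilings of Lemma A.6. By Lemma B.1, the value of (P3) is at most $\frac12(\pi^1(\mathbf q)+\pi^2(\mathbf q'))$. Define

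$$x_1^1=q_1\wedge q_1',\qquad x_i^1=q_i\vee q_i'\quad(i\ne1),\qquad \mathbf x^2=\mathbf q+\mathbf q'-\mathbf x^1.$$

Each row of $\mathbf x^1$ is at least the corresponding row of $\mathbf q$ or of $\mathbf q'$. So $S^1\ge\mathbf 1$, and the pair is feasible for (P3). By supermodularity of each $\pi_i$ and (6),

$$\pi^1(\mathbf x^1)+\pi^2(\mathbf x^2)\ge\pi^1(\mathbf q)+\pi^2(\mathbf q').$$

Equality must therefore hold. Hence $q_1\le q_1'$ by (6), and the pair maximizes (P3). Lemma B.1 gives $S^1=\mathbf 1$. Since $\mathbf x^1\ge\mathbf q$, we get $\mathbf x^1=\mathbf q$. That is, $q_i'\le q_i$ for all $i\ne1$, which is (12).

By (12), $\mathbf q(s')-\mathbf q(s)\in K$ whenever $s'>s>0$, however the solutions are chosen. So every entry is monotone in $s$, and the limit $\mathbf q^*$ exists and is independent of the choices. It is optimal, because $\pi(\mathbf q(s))\ge\pi^*-s\sum_uc_u$ and $\pi$ is upper semicontinuous.

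For (c), apply (12) to $\mathbf q(s)$ in the old instance and $\mathbf q(2s)$ in the new one, and let $s\downarrow0$. Part (b) follows from Lemma A.3 and continuity of the spectral radius.

For (a), let $f=y_j+\theta(q_0(s))$. By (4) and dominance,

$$q_j(s)=e^{f+G^jq_j(s)},\qquad q_i(s)\ge e^{f+G^jq_i(s)}.$$

Lemma A.2 with $b=q_j(s)$ gives $q_j(s)\le q_i(s)$. Let $s\downarrow0$, and use (5) for the prices. ∎

### B.4 Proof of Proposition 3.4

Let $\mathbf d=\mathbf G(\mathbf z^k-\mathbf z^{k-1})$. By Lemma A.4, both $\mathbf z^k$ and $\mathbf d$ lie in $K^*$. The stopping rule gives $|d_{ui}|\le h\sigma_u$. The array $\mathbf z^k$ is exactly stationary for the utilities $\tilde{\mathbf y}-\mathbf d$, under which product 1 is strictly dominant. So the ceilings are subcritical, by Lemma A.3.

Let $\mathbf q$ be optimal for $\hat{\mathbf y}$. Then $\mathbf q\in K^*$ by Lemma A.3. Since $\hat{\mathbf y}-\tilde{\mathbf y}\in K^*$, Lemma A.4 gives $\mathbf q-\mathbf z^k\in K^*$. The array $\mathbf e=\hat{\mathbf y}-(\tilde{\mathbf y}-\mathbf d)$ satisfies

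$$e_{u1}\ge2nh\sigma_u,\qquad -2h\sigma_u\le e_{uj}\le0\quad(j\ge2),$$

so it lies in $K$. Lemma A.5 gives $q_j\le z_j^k=b_j$. ∎

### B.5 Proof of Theorem 3.2

*Rounding down.* Let $\phi(h)=5nh(1+\log(1/h))$. Suppose $\mathbf q$ and $\hat{\mathbf q}$ are feasible and $q_0>0$. Suppose also that for each $i\ge1$, the vector $d_i=q_i-\hat q_i$ is nonnegative and satisfies $\sum_uc_u\sigma_ud_{ui}\le4h\Gamma$. We claim that

$$\pi(\hat{\mathbf q})\ge\pi(\mathbf q)-\phi(h)\Gamma.\tag{13}$$

The term $\pi_0$ does not decrease, since $(1-x)\log x$ increases on $(0,1]$. The linear and quadratic terms lose at most $\sum_{u,i}c_u\sigma_ud_{ui}$. By subadditivity, each term $-x\log x$ loses at most $-d\log d\le d\log(1/h)+h$. Adding these bounds gives (13).

*Accuracy of Algorithm 1.* Replacing $\mathbf y$ by $\hat{\mathbf y}$ changes $\pi^*$ by at most $(2n+3)h\Gamma$, and it at most doubles $\Gamma$. In Step 4 we use nonnegative rational ceilings between $b_j-h\mathbf 1$ and $b_j$. By Theorem 3.3, the value returned is at most $\pi^*(\hat{\mathbf y})$.

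By Proposition 3.4, an optimal solution for $\hat{\mathbf y}$ can be rounded to an admissible grid point by lowering each product's sales by at most $2h$ in each segment. So by (13), the value returned is at least $\pi^*(\hat{\mathbf y})-2\phi(h)\Gamma$. The total error is $O(nh\log(1/h))\,\Gamma$.

*Running time of Algorithm 1.* By Lemma A.4, the quantity

$$\sum_u\Big(z_{u1}^k+\sum_{j\ge2}(z_{u1}^k-z_{uj}^k)\Big)\in[0,mn]$$

grows in step $k$ by at least $\|\mathbf z^k-\mathbf z^{k-1}\|_\infty$. So an increment of at most $h/2$ occurs within $2mn/h+1$ steps.

The map $Q$ can be evaluated by bisection, and by (7) it is 2-Lipschitz in the maximum norm. Each step therefore multiplies numerical errors by at most $2\max_u\sigma_u$. Polynomially many bits thus suffice to certify the stopping rule and to approximate the ceilings.

For Step 4, give each segment an acyclic graph with nodes $(i,S)$, where $0\le i\le n+1$ and $S\in\{0,h,\dots,1\}$. Include an arc from $(i,S)$ to $(i+1,S+a)$ for each admissible value $a$ of $x_i$. Paths from $(0,0)$ to $(n+1,1)$ correspond to admissible grid points. By path decomposition, unit flows describe exactly the attainable collections of marginal distributions of $X_{u0},\dots,X_{un}$.

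The objective of (P2) depends only on these marginals. Adding a joint distribution for each triple $(i,u,v)$ gives a linear program with $O(m^2n/h^2)$ variables. Rounding the logarithms in its objective to within $h/(n+1)$ adds an error of at most $h\Gamma$. Hence $\pi^*$ can be estimated to within $\epsilon'\Gamma$ in time polynomial in the input length and $1/\epsilon'$.

*Algorithm 2.* Product 1 is dominant for every $\mathbf y(\mathbf x)$, and the scale of that instance is at most $3\Gamma$. So each estimate of $\Phi$ takes polynomial time. We have $\pi^*\le\pi^*(\mathbf y(\mathbf x))\le\pi^*+2h\Gamma$, so $\Phi$ varies by $O(nh\Gamma)$ over the grid. Each move raises $\Phi$ by at least $\xi/3$. There are therefore $O(mn/h^2)$ moves, and at termination no move raises $\Phi$ by more than $\xi$.

Let $\mathbf x$ be the final point, and let $\mathbf q$ be optimal for $\mathbf y(\mathbf x)$. Evaluating revenue at $\mathbf q$ shows that changing $x_{ui}$ by $\pm h$ raises $\Phi$ by at least

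$$h^2c_u\sigma_u\big(\pm(q_{ui}-x_{ui})-h/2\big).$$

Hence $|q_{ui}-x_{ui}|\le\kappa_u$. If one of the two moves leaves the grid, the corresponding inequality holds because $0\le q_{ui}\le1$.

It follows that $0\le q_{ui}-\hat q_{ui}\le2\kappa_u$, so $\hat{\mathbf q}$ is feasible. We also have $\sum_u2c_u\sigma_u\kappa_u=3h\Gamma$ and $\pi(\mathbf q)\ge\pi^*-2h\Gamma$. By (13),

$$\pi(\hat{\mathbf q})\ge\pi^*-(2h+\phi(h))\Gamma.$$

A value of $1/h$ that is polynomial in $n/\epsilon$ makes the loss at most $\epsilon\Gamma$.

*Relative error.* If all $y_{u1}\ge0$, then selling only product 1, to a quarter of each segment, earns

$$\frac14\sum_uc_u(y_{u1}+\log3)+\frac1{32}\sum_{u,v}c_uG^1_{uv}\ge\frac\Gamma{32}.\qquad∎$$

## Appendix C. Proof of Proposition 4.1

By the proof of Theorem 3.1(a), products $2,\dots,n$ have equal sales in $\mathbf q(s)$ and in $\mathbf q^*$. By (5), they also have equal prices.

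Following Du et al. (2016), use the variables $S_u=\sum_{i\ge1}q_{ui}$ and $D_u=q_{u1}-q_{u2}$. They range over the convex sublattice $0\le D_u<S_u<1$. We have

$$\sum_{i\ge1}q_{ui}q_{vi}=\frac{S_uS_v+(n-1)D_uD_v}n,$$

$$\frac{\partial^2}{\partial S_u\,\partial D_u}\Big(-\sum_{i\ge1}q_{ui}\log q_{ui}\Big)=\frac{n-1}{n^2}\Big(\frac1{q_{u2}}-\frac1{q_{u1}}\Big)\ge0.$$

So revenue is supermodular in $(S,D)$. Since $q_{u1}=(S_u+(n-1)D_u)/n$, raising $\alpha$ weakly and $s$ strictly adds a strictly increasing function. By (6), the optimal $(S,D)$ weakly increases. Letting $s\downarrow0$ proves the monotonicity claims for $\mathbf q^*$.

Let $G$ be the common matrix $G^i$, which is proportional to $\alpha$. By (4), $\log(q_1^*/q_2^*)=GD$. If $\alpha>0$ and $D_u=0$, then $D_v=0$ for every neighbor $v$ of $u$. By connectedness, $D$ is either zero everywhere or positive everywhere.

Also $D\le\log(q_1^*/q_2^*)=GD$. So $D=0$ when $\alpha$ is small enough that the row sums of $G$ are below one.

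If $D=0$ for all $\alpha$, then $q_2^*=S/n$ is bounded below by its positive value at $\alpha=0$. Then $\rho(\operatorname{diag}(q_2^*)G)\to\infty$ as $\alpha\to\infty$, contradicting Theorem 3.1(b).

Take $\hat\alpha=\sup\{\alpha:D=0\}$. The statements about prices follow from (5). ∎

## Appendix D. Proof of Theorem 5.1

We use the result of Berman and Karpinski (1999) that, for some $\epsilon_1>0$, approximating the size of a maximum cut in a 3-regular graph within a factor $1+\epsilon_1$ is NP-hard. All price sensitivities below equal one. Sales vectors list the four products only, and $e_1,\dots,e_4$ are the unit vectors.

*A negative product of Jacobians.* The matrix $J(x)$ in (7) extends continuously to $x_0=0$, where it equals $\operatorname{diag}(x)-xx^T$. Take

$$x^1=x^2=x^3=(\tfrac16,\tfrac23,\tfrac16,0),\qquad x^4=(\tfrac13,0,\tfrac13,\tfrac13),\qquad x^5=x^6=x^7=(\tfrac16,\tfrac23,0,\tfrac16),$$

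and let $d=e_1-e_2$. The vectors $(1,-2,1,0)$ and $(1,0,-1,0)$ have average $d$. They are eigenvectors of $J(x^1)$ with eigenvalues $1/3$ and $1/6$. Hence

$$J(x^1)^3d=(9,-16,7,0)/432,\qquad J(x^7)^3d=(9,-16,0,7)/432,$$

the second by symmetry. Therefore

$$d^TJ(x^1)\cdots J(x^7)\,d=\frac{27-(16/3)^2}{432^2}<0.\tag{14}$$

Replace each $x^k$ by $(1-5\kappa)x^k+\kappa\mathbf 1$, with $\kappa>0$ small enough that the product in (14) stays negative. Then $x^k=Q(y^k)$ for the utilities $y_i^k=\log x_i^k-\theta(\kappa)>0$.

Round all these utilities down to a common rational grid, and redefine $x^k=Q(y^k)$. If the grid is fine enough, the product is still negative. The rounding preserves the inequalities $y_1^k\ge y_3^k$ and $y_1^k\ge y_4^k$. It also preserves the symmetry that reverses the order of the seven vectors and swaps products 3 and 4.

*The path.* Create seven segments of size one with utilities $y^1,\dots,y^7$. Segment $k$ influences segment $k+1$. Two outside segments, with sales vectors $a$ and $a'$, influence segments 1 and 7 respectively. Every link has coefficient $\eta\le1/4$ for all four products. The optimal revenue from the path is

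$$V(a,a')=\max_{q^1,\dots,q^7}\ \sum_{k=1}^7r_k(q^k)+\eta\Big(a\cdot q^1+\sum_{k=1}^6q^k\cdot q^{k+1}+q^7\cdot a'\Big).$$

The function $V$ is convex. It changes by at most $\eta$ when one argument is replaced by another sales vector.

The Hessian of $r_k$ is $-J(q^k)^{-1}\preceq-I$, so the maximization is strictly concave. By the implicit function theorem, its solution is smooth in $(\eta,a,a')$ and satisfies $q^k=x^k+O(\eta)$.

Let $\mathbf J$ be block diagonal with blocks $J(q^k)$, and let $P$ be the adjacency matrix of the path. Differentiating the first-order conditions and expanding in a Neumann series gives, uniformly in $a$ and $a'$,

$$\frac{\partial^2V}{\partial a\,\partial a'}=\eta^2\big[(\mathbf J^{-1}-\eta P\otimes I)^{-1}\big]_{1,7}=\eta^8\big(J(x^1)\cdots J(x^7)+O(\eta)\big).$$

Write $V_{ij}=V(e_i,e_j)$, and fix a small rational $\eta>0$. Integrating in the direction $d$ in both arguments gives $V_{11}+V_{22}<V_{12}+V_{21}$. By symmetry, $V_{12}=V_{21}$. So for $i,j\in\{1,2\}$,

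$$V_{ij}=V_{11}+\beta_1\big(\mathbb 1\{i=2\}+\mathbb 1\{j=2\}\big)+\beta_2\,\mathbb 1\{i\ne j\},$$

where $|\beta_1|\le\eta$ and $\beta_2>0$ are absolute constants.

*The reduction.* Take a 3-regular graph with $N$ vertices. Fix a small rational $\chi\in(0,1/12)$ and a rational $\tilde\beta_1$ within $\chi$ of $\beta_1$. Represent each vertex by a segment of size $\chi$ with utilities $(1,\,1-3\tilde\beta_1,\,0,\,0)/\chi$. Represent each edge by a copy of the path, with the two vertex segments as its outside segments. This instance has all the properties listed in the theorem.

A vertex segment with sales $a$ earns

$$a_1+(1-3\tilde\beta_1)a_2+\chi\sum_{i\ge1}a_i\log(a_0/a_i).$$

Let $Z$ be the optimal total revenue when this expression is replaced by $a_1+(1-3\beta_1)a_2$. The modified objective is convex in the vertex sales, so it has a maximizer with every vertex at one of $0,e_1,\dots,e_4$. Moving a vertex from $0$, $e_3$ or $e_4$ to $e_1$ gains $1$ and loses at most $3\eta<1$. So only $e_1$ and $e_2$ occur. The terms in $\beta_1$ cancel, and

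$$Z=N+\tfrac32NV_{11}+\beta_2\,\mathrm{maxcut}.$$

Since $\sum_ia_i\log(a_0/a_i)\le2$, we have $\pi^*\le Z+5\chi N$. Scaling the vertex sales in a maximizer by $1-\chi$ gives $\pi^*\ge Z-O(\chi\log(1/\chi))N$.

Finally, $Z=O(N)$ and $\mathrm{maxcut}\ge3N/4$. So if $\chi$ and $\epsilon_0$ are small enough constants, an approximation of $\pi^*$ within a factor $1+\epsilon_0$ yields an approximation of the maximum cut within a factor $1+\epsilon_1$. ∎

## References

F. Bach. Submodular functions: From discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

P. Berman and M. Karpinski. On some tighter inapproximability results. In *Proceedings of ICALP*, pages 200–209, 1999.

F. Bloch and N. Quérou. Pricing in social networks. *Games and Economic Behavior*, 80:243–261, 2013.

D. Bracale and G. Michailidis. Equilibrium and pricing in consumer networks with nonlinear utilities: An online shape-constrained learning approach. arXiv:2605.14193, 2026.

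O. Candogan, K. Bimpikis, and A. Ozdaglar. Optimal pricing in networks with externalities. *Operations Research*, 60(4):883–905, 2012.

M. C. Cohen and P. Harsha. Designing price incentives in a network with social interactions. *Manufacturing & Service Operations Management*, 22(2):292–309, 2020.

L. Dong, P. Kouvelis, and Z. Tian. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management*, 11(2):317–339, 2009.

C. Du, W. L. Cooper, and Z. Wang. Optimal pricing for a multinomial logit choice model with network effects. *Operations Research*, 64(2):441–455, 2016.

C. Du, W. L. Cooper, and Z. Wang. Optimal worst-case pricing for a logit demand model with network effects. *Operations Research Letters*, 46(3):345–351, 2018.

M. Gopalakrishnan, H. Zhang, and Z. Zhang. Multiproduct pricing under the multinomial logit model with local network effects. *Decision Sciences*, 54(4):447–466, 2023.

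J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

F. Koehler. Fast convergence of belief propagation to global optima: Beyond correlation decay. arXiv:1905.09992, 2019.

H. Li. Optimal pricing under diffusion-choice models. *Operations Research*, 68(1):115–133, 2020.

H. Li and W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management*, 13(4):549–564, 2011.

F. Nosrat, W. L. Cooper, and Z. Wang. Pricing for a product with network effects and mixed logit demand. *Naval Research Logistics*, 68(2):159–182, 2021.

D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, Dresden University of Technology, 2006.

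D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.

T. Xie and Z. Wang. Personalized pricing and assortment optimization under consumer choice models with local network effects. *Operations Research*, 73(3):1289–1306, 2025.
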